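# An Arrow-Type Theorem for Swap Regret and Optimal Forecasting Rates for Non-Linear Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who acts on a forecast scores each of its actions separately and takes the best one. We prove that choosing in this way is an obstacle to swap regret minimization. Every online ranking of actions that satisfies independence of irrelevant alternatives has average swap regret $\Omega(1/\log^7 T)$ on some set of at most three actions, although unrestricted algorithms achieve $O(T^{-1/2})$.

We use this theorem to determine, up to logarithmic factors, the optimal downstream swap regret for non-linear losses on $[0,1]^d$. It is $T^{-1/(d+2)}$ for Lipschitz losses and $T^{-2/(d+4)}$ for convex Lipschitz losses. The lower bounds hold for one fixed agent with at most three actions, without contexts, against an oblivious adversary, and for any forecast format. Thus the exponential dependence on dimension in the bounds of Lu, Roth and Shi is unavoidable, and even in one dimension risk averse agents cannot be served at the rate available to risk neutral ones. For Leontief, Cobb-Douglas and CES utilities, polynomially many rounds suffice. Assuming that sparse parity with noise is hard, they do not suffice for any polynomial time forecaster.

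## 1 Introduction

A public forecast divides the work of learning. The forecaster studies the history, and each agent only asks what each of its actions would cost under the forecast. For linear losses this division costs little. All agents with $k$ actions and $d$-dimensional outcomes can be given average swap regret $\tilde O(d\sqrt{k/T})$ [Rivkin et al., 2026], the same dependence on $T$ as if each ran its own algorithm [Blum and Mansour, 2007].

Lu, Roth and Shi [2025] took up non-linear losses, which model risk aversion. By forecasting a basis of statistics, they obtained the rate $\tilde O(T^{-1/(d+2)})$ for Lipschitz losses on $[0,1]^d$, the rate $\tilde O(T^{-3/8})$ for convex Lipschitz losses on $[0,1]$, and further bounds for three families from economics. Their work leaves two questions.

1. **Dimension:** Are exponentially many rounds necessary, or is this an artifact of using a basis? Their regret bound is proved for each fixed agent in expectation, and an agent with three actions experiences only three numbers per round, whatever $d$ is. For external regret, the dimension indeed plays no role (Section 2.2).

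2. **Efficiency:** Leontief, Cobb-Douglas and constant elasticity of substitution (CES) utilities have only about $d$ parameters. Can these agents be served with polynomially many rounds and polynomial computation?

In this paper we answer both questions through one impossibility theorem. Consider an online algorithm that ranks actions, and suppose that the probability of ranking $a$ above $b$ depends only on the past losses of $a$ and $b$. This is a randomized form of Arrow's [1951] *independence of irrelevant alternatives* (IIA). Hedge and follow-the-perturbed-leader satisfy it. So does any rule that scores each action from its own history, with arbitrary memory and shared randomness. We show that every such algorithm needs $\exp(\Omega(\varepsilon^{-1/7}))$ rounds to reach swap regret $\varepsilon$ on all sets of at most three actions (Theorem 1).

Forecasters need not satisfy IIA, since they see the outcomes, which may reveal the losses of all actions. We show that non-linear losses can conceal this information, and so force IIA on any forecaster. This gives the rates in Table 1 (Theorem 3).

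| Loss family | Lu, Roth and Shi | Optimal rate (this paper) |
|---|---|---|
| Convex Lipschitz on $[0,1]$ | $\tilde O(T^{-3/8})$ | $\tilde\Theta(T^{-2/5})$ |
| Convex Lipschitz on $[0,1]^d$ | $\tilde O(T^{-1/(d+2)})$ | $\tilde\Theta(T^{-2/(d+4)})$ |
| Lipschitz on $[0,1]^d$ | $\tilde O(T^{-1/(d+2)})$ | $\tilde\Theta(T^{-1/(d+2)})$ |
| All bounded losses | none | $1/\log^{\Theta(1)}T$ |

*Table 1: Average swap regret for agents with a fixed number $k\ge3$ of actions.*

The constants in the lower bounds do not depend on $d$. For horizons up to $2^d$, therefore, no forecaster for convex losses beats an inverse polylogarithmic rate. For the economic families the same information can be concealed computationally, which gives a conditional negative answer to the second question (Theorem 5).

Our contribution is the lower bounds. The matching upper bounds are short applications of known algorithms. We do not determine the powers of $\log T$, and we prove no lower bound for omniprediction without swaps.

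### 1.1 Additional Related Work

Forecasting for unknown agents with linear losses was studied by Kleinberg et al. [2023], Noarov et al. [2025], Roth and Shi [2024], Hu and Wu [2024] and Rivkin et al. [2026]. The basis approach to non-linear losses is due to Gopalan et al. [2024]. Tang et al. [2025] give dimension-free decision calibration for losses of bounded kernel norm under smooth response, and a lower bound for auditing decision calibration under exact response.

Inverse polylogarithmic lower bounds on swap regret are known when the number of actions is comparable to $T$ [Dagan et al., 2024; Peng and Rubinstein, 2024]. Superpolynomial lower bounds are also known for high-dimensional calibration [Peng, 2025; Tang, 2026]. Neither kind of bound applies to an agent with three actions, for whom calibration is sufficient but not necessary. Mean-based algorithms can have constant average swap regret [Braverman et al., 2018; Deng et al., 2019]. IIA rules need not be mean-based, and they can have vanishing swap regret: best responding to the harmonic forecasts of Fishelson and Mohri [2026] is an example. Theorem 1 shows that the exponential horizon of that method is necessary for every rule of its kind.

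Several ingredients of our proofs are borrowed. The dyadic factorization of the comparison matrix is classical [Kwapień and Pełczyński, 1970; Dwork et al., 2010]. Randomly labeled trees drive the calibration lower bounds of Peng and of Tang, who builds on work of Zou. Their tests that are independent of the past are the closest relatives of our Lemma 1. Moving between Gaussian vectors by a rotation is a device of Maurey and Pisier [Pisier, 1986]. Hardness via correlation with a sparse parity appears in Klivans and Kothari [2014], among others.

### 1.2 Organization

Section 2 gives the model. Section 3 proves the impossibility theorem for rankings. Section 4 reduces forecasting for non-linear losses to ranking. Section 5 derives the optimal rates and the computational lower bound.

## 2 Model and Preliminaries

Let $\mathcal Y$ be an outcome space and $\mathcal F$ a family of functions $\mathcal Y\to[0,1]$. We identify an action $a$ with its loss $f_a=\ell(a,\cdot)$, so that an *agent* is a list $A=(f_1,\dots,f_k)$ of members of $\mathcal F$.

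We write $\mathcal F^d_{\rm Lip}$ for the functions $[0,1]^d\to[0,1]$ that are 1-Lipschitz in the $\ell_\infty$ norm, $\mathcal F^d_{\rm cvx}$ for the convex ones among them, and $\mathcal F_{\rm all}$ for all functions $[0,1]\to[0,1]$. For a sequence $x$, let $x^{<t}=(x(1),\dots,x(t-1))$. For a number $x$, let $x_\pm=\max(\pm x,0)$.

### 2.1 Downstream Swap Regret

**Definition 1 (Forecaster).** A forecaster for $\mathcal F$ has two parts. The first is a randomized online algorithm that sees $y_1,\dots,y_{t-1}$ and outputs a prediction $p_t$ in an arbitrary space. The second is a *score* $V(f,p)\in\mathbb R$, defined for $f\in\mathcal F$, which may use fresh random coins at each evaluation. In round $t$, the agent $A$ plays an action $a_t$ minimizing $V(f_a,p_t)$, with ties broken by position in the list.

**Definition 2 (Minimax Swap Regret).** For an agent $A$ with $k$ actions and a sequence $y\in\mathcal Y^T$, let
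$$\mathrm{Reg}(A,y)=\max_{\phi:[k]\to[k]}\ \mathbb E\Big[\frac1T\sum_{t=1}^T f_{a_t}(y_t)-f_{\phi(a_t)}(y_t)\Big].$$
Let $\mathcal R_T(\mathcal F,k)$ be the infimum, over forecasters, of the supremum of $\mathrm{Reg}(A,y)$ over all $y$ and all agents with at most $k$ actions.

The agent, the outcomes and the swap function are all fixed before the forecaster tosses its coins. This is a weak requirement, which makes lower bounds stronger. Swap regret is the case of the *decision swap regret* of Lu et al. in which the benchmark policies are constant. Our lower bounds therefore apply to decision swap regret for any benchmark class containing the constants.

### 2.2 Examples of Forecasters

**Distributions and bases.** If $p$ is a distribution on $\mathcal Y$, then $V(f,p)=\mathbb E_{y\sim p}f(y)$ gives best response. If $p$ is a vector of predicted statistics, take $V(f,p)=r_0(f)+\langle r(f),p\rangle$, where $r_0(f),r(f)$ are the rounded coefficients of an approximation to $f$. This is the main algorithm of Lu et al. The score need not be linear, monotone or continuous in $f$.

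**Quantal response and Hedge.** Subtracting independent Gumbel noise from the scores gives quantal response. Applied to the score $\sum_{s<t}f(y_s)$, this gives Hedge, whose external regret is $O(\sqrt{\ln k/T})$ for every family $\mathcal F$. With two actions, the gain from swapping one action to the other is an external regret. Hence $\mathcal R_T(\mathcal F,2)=O(T^{-1/2})$ for every $\mathcal F$.

**Remark 1.** Some restriction on the agent is needed for the problem to have content. If $a_t$ could be any function of $p_t$ and the whole list $A$, the forecaster could publish the history and leave each agent to run its own learning algorithm. Definition 1 asks only that the forecast assign a value to each action on its own.

## 3 Swap Regret and Independence of Irrelevant Alternatives

Let $L$ be a large integer, let $n=2^L$, and let $G$ be the set of multiples of $L^{-7}$ in $[-1,1]$. A *profile* $\mathbf g=(g_0,\dots,g_4)$ consists of five loss sequences in $G^n$. A *ranking rule* assigns to each profile and each $t\in[n]$ a random linear order $\prec_t$ on $\{0,\dots,4\}$. We read $i\prec_t j$ as "$i$ is preferred to $j$".

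**Definition 3 ($\kappa$-IIA).** A ranking rule is $\kappa$-IIA if there are $[0,1]$-valued functions $q_t^{ij}$ such that, for all profiles, all $t$ and all $i\ne j$,
$$\big|\Pr[i\prec_t j]-q^{ij}_t(g_i^{<t},g_j^{<t})\big|\le\kappa .$$

An agent restricted to a set $A\subseteq\{0,\dots,4\}$ plays the first element of $A$. Its gain from swapping $i\in A$ to $j\in A$ is
$$\mathrm{gain}(\mathbf g,A,i,j)=\frac1n\sum_{t=1}^n\Pr[i\text{ is first in }A\text{ under}\prec_t]\,\big(g_i(t)-g_j(t)\big).$$

**Theorem 1 (Impossibility).** For all sufficiently large $L$ and every $L^{-3}$-IIA ranking rule, there are a profile $\mathbf g$, a set $A$ with $|A|\le3$, and $i,j\in A$ such that $\mathrm{gain}(\mathbf g,A,i,j)>L^{-7}$.

An *index algorithm* for the experts problem plays an action minimizing $V_t(\ell_a^{<t},\omega,\omega_a)$, with ties broken by position. Here $\ell_a$ is the loss sequence of action $a$, the functions $V_t$ are arbitrary, $\omega$ is a shared random seed, and the $\omega_a$ are i.i.d. private seeds.

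**Corollary 1.** For large $T$, every index algorithm has expected average swap regret at least $\frac14(\log_2T)^{-7}$ on some fixed $[0,1]$-valued losses for at most three actions.

*Proof.* Take $L=\lfloor\log_2T\rfloor$. Score the five sequences $(1+g_i)/2$, padded with zeros to length $T$. The resulting ranking rule is $0$-IIA, so Theorem 1 applies. ∎

The idea of the proof of Theorem 1 is as follows. Treat action 0 as a status quo, and each other action as the status quo plus a small bet. Offering the status quo, one bet, and the reverse of a second bet tests whether either bet would be better served by the decisions made for the other. Low swap regret says that it would not. But decisions based on the past lag behind the present, so the decisions made for a bet $u$ do better on a slightly delayed version $u'$ than on $u$. If $u'$ has the same distribution as $u$, IIA prevents the rule from doing that well on $u'$ itself.

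### 3.1 A Gaussian Process and a Delayed Copy

Let $Z\sim N(0,1)$ and $\sigma^2=1/(4L)$. For each dyadic interval $I\subsetneq[n]$, including singletons, let $\xi_I\sim N(0,\sigma^2)$. All of these variables are independent. Write $I'$ for the sibling of $I$. Set $\zeta_I=\xi_{I'}$ if $I$ is the right half of its parent, and $\zeta_I=-\xi_{I'}$ if it is the left half. With $\alpha=1/(5L)$, define
$$X(t)=\sum_{I\ni t}\xi_I,\qquad Y(t)=\sum_{I\ni t}\zeta_I,\qquad u=Z+X,\qquad u'=Z+X\cos\alpha+Y\sin\alpha .$$

Each $t$ lies in $L$ intervals, so $X(t)\sim N(0,1/4)$. The map $\xi\mapsto\xi\cos\alpha+\zeta\sin\alpha$ rotates each sibling pair. Hence **$u$ and $u'$ have the same distribution**.

For the rest of this section, $t$ is uniform on $[n]$ and independent of the Gaussian variables. Inside an expectation, a sequence stands for its $t$-th entry. Put $\nu=\mathbb E Z_+=1/\sqrt{2\pi}$, so that $\mathbb EX_\pm=\nu/2<1/5$.

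**Lemma 1.** Let $Q\in[0,1]$ be a function of $t$, of $u^{<t}$, and of randomness independent of $(t,Z,\xi)$. If $\mathbb E[QZ]\le-1/6$ and $L$ is large, then $\mathbb E[Q(u-u')]\ge L^{-2}/250$.

*Proof.* Fix $s<t$. Exactly one interval containing $t$ has a sibling containing $s$, and that interval is a right half. So $\mathrm{Cov}(X(s),Y(t))=\sigma^2$, and
$$\mathrm{Cov}\big(u(s),\,Y(t)-\sigma^2Z\big)=0 .$$
For each fixed $t$, the centered Gaussian $Y(t)-\sigma^2Z$ is therefore independent of $u^{<t}$. It follows that $\mathbb E[QY]=\sigma^2\,\mathbb E[QZ]\le-1/(24L)$. Also $\mathbb E[QX]\ge-\mathbb EX_-\ge-1/5$. Since $u-u'=(1-\cos\alpha)X-Y\sin\alpha$,
$$\mathbb E[Q(u-u')]\ \ge\ \frac{\sin\alpha}{24L}-\frac{\alpha^2}{10}\ =\ \Big(\frac1{120}-\frac1{250}-o(1)\Big)L^{-2}\ \ge\ \frac{L^{-2}}{250}.\qquad∎$$

### 3.2 Proof of the Impossibility Theorem

Let $\kappa=L^{-3}$. Suppose for contradiction that some $\kappa$-IIA rule has all gains at most $L^{-7}$, on all profiles and all sets of size at most three.

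We first make the rule symmetric. Relabel the five sequences by a uniformly random permutation, apply the rule, and undo the relabeling. Each gain of the new rule is an average of gains of the old rule, so it is still at most $L^{-7}$. The new rule is $\kappa$-IIA with a single function $q_t$ for all pairs, namely the average of the $q_t^{ij}$. Since $\Pr[i\prec_tj]+\Pr[j\prec_ti]=1$, any two prefixes $x,x'$ satisfy
$$q_t(x,x')+q_t(x',x)\ge1-2\kappa. \tag{1}$$

**The random profile.** Set $\delta=L^{-2.1}$, $\eta=L^{-2.2}$ and $B=\ln L$. Let $h$ be a copy of $u$ that is independent of $(Z,\xi)$. Define four bets and five real sequences by
$$(w_1,w_2,w_3,w_4)=(u,-u,u',-u'),\qquad x_0=h,\qquad x_i=\sqrt{1-\eta^2}\,h-\eta(w_i+\delta)\quad(1\le i\le 4).$$
Let $g_i(t)$ be the point of $G$ nearest to $x_i(t)/B$, and apply the rule to this profile.

For fixed $t$, each of $Z$, $h(t)$, $w_i(t)$ and $x_i(t)$ is Gaussian, with variance at most $5/4$ and mean in $[-1,1]$. Any such variable $W$ satisfies
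$$\mathbb E\big[|W|\,\mathbf 1\{|W|>B\}\big]=L^{-\omega(1)}. \tag{2}$$

For $1\le i\le4$, let $R_i=\mathbf 1[0\prec_t i]$ indicate that bet $i$ is rejected, and let $Q_i=q_t(g_0^{<t},g_i^{<t})$. By IIA, if $W$ is a function of $t$ and the Gaussian variables, then
$$\big|\mathbb E[R_iW]-\mathbb E[Q_iW]\big|\le\kappa\,\mathbb E|W| . \tag{3}$$

The next lemma is our only use of the regret assumption. It says that rejected bets are not profitable.

**Lemma 2.** Let $i,j\in\{1,2,3,4\}$, possibly equal, and let $\Gamma$ be an event determined by the Gaussian variables. Then
$$\mathbb E\big[\mathbf 1_\Gamma R_iR_j\,(w_i+\delta/2)\big]\le\delta^2 .$$

*Proof.* The product $R_iR_j$ indicates that $0$ is first in $\{0,i,j\}$. Conditioned on the Gaussian variables, the mean of $R_iR_j(g_0-g_i)$ is thus a gain, and is at most $L^{-7}$. By (2), $\mathbb E|Bg_a-x_a|\le2BL^{-7}$ for each $a$. Therefore
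$$\mathbb E[\mathbf 1_\Gamma R_iR_j(x_0-x_i)]\le5BL^{-7}.$$
We have $0\le1-\sqrt{1-\eta^2}\le\eta^2$ and $\eta B\le\delta/2$, so
$$\frac{x_0-x_i}{\eta}\ \ge\ w_i+\delta-\eta|h|\ \ge\ w_i+\frac\delta2-|h|\,\mathbf 1\{|h|>B\}.$$
By (2), the expectation in the lemma is at most $5BL^{-4.8}+L^{-\omega(1)}$, which is less than $\delta^2=L^{-4.2}$. ∎

We assumed no regularity of the rule. Nevertheless, low regret forces it to accept exactly one of two opposite bets almost all of the time.

**Lemma 3.** Let $\mathcal B$ be the event that $R_1+R_2\ne1$ or $R_3+R_4\ne1$. Then $\Pr[\mathcal B]\le16\delta$, and $\mathbb E[\mathbf 1_{\mathcal B}|W|]=o(L^{-2})$ for $W\in\{Z,u'\}$.

*Proof.* Add the inequalities of Lemma 2 for $(i,j)=(1,2)$ and $(2,1)$, with $\Gamma$ the sure event. Since $w_1+w_2=0$, we get $\mathbb E[R_1R_2]\le2\delta$.

Next we bound $\mathbb ER_i$ from below. The sequences $h$ and $w_i$ are independent centered Gaussians with the same covariance. If $\delta$ were replaced by $0$, the pair $(x_0,x_i)$ would be exchangeable, and (1) would give $\mathbb EQ_i\ge\frac12-\kappa$. Restoring $\delta$ amounts to shifting $Z$ by $\pm\delta$, which changes the law of the pair by at most $\delta$ in total variation. Together with (3), this gives $\mathbb ER_i\ge\frac12-2\kappa-\delta\ge\frac12-2\delta$. Hence
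$$\Pr[R_1+R_2\ne1]=1-\mathbb ER_1-\mathbb ER_2+2\,\mathbb E[R_1R_2]\le8\delta .$$
The same argument applies to $R_3$ and $R_4$. Finally, (2) gives $\mathbb E[\mathbf 1_{\mathcal B}|W|]\le16\delta B+L^{-\omega(1)}=o(L^{-2})$. ∎

**Lemma 4.** For large $L$, $\mathbb E[Q_1Z]\le-1/6$.

*Proof.* Lemma 2 with $i=j=1$ and $\Gamma=\{Z>0\}$ gives
$$\mathbb E[R_1Z_+]\le\delta^2+\mathbb E[\mathbf 1\{Z>0\}X_-]=\delta^2+\nu/4 .$$
With $i=j=2$ and $\Gamma=\{Z<0\}$, it gives $\mathbb E[R_2Z_-]\le\delta^2+\nu/4$. Outside $\mathcal B$ we have $R_1=1-R_2$. By Lemma 3,
$$\mathbb E[R_1Z]=\mathbb E[R_1Z_+]+\mathbb E[R_2Z_-]-\nu+o(1)\le-\nu/2+o(1).$$
Now apply (3), and note that $\nu/2>1/6$. ∎

**Lemma 5.** $\mathbb E[Q_1(u-u')]\le o(L^{-2})$.

*Proof.* Adding the inequalities of Lemma 2 for $(i,j)=(3,2)$ and $(4,1)$ gives
$$\mathbb E[(R_3R_2-R_4R_1)\,u']\le2\delta^2 .$$
Outside $\mathcal B$, we have $R_3R_2-R_4R_1=R_3(1-R_1)-(1-R_3)R_1=R_3-R_1$. So Lemma 3 and (3) imply $\mathbb E[Q_3u']-\mathbb E[Q_1u']\le o(L^{-2})$.

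Now $Q_3$ is the same function of $(t,h,u')$ as $Q_1$ is of $(t,h,u)$, and these two triples have the same distribution. Hence $\mathbb E[Q_3u']=\mathbb E[Q_1u]$. ∎

*Proof of Theorem 1.* The variable $Q_1$ is a function of $t$, $u^{<t}$ and $h$. By Lemmas 1 and 4, $\mathbb E[Q_1(u-u')]\ge L^{-2}/250$. This contradicts Lemma 5 for large $L$. None of the error bounds depends on the rule. ∎

## 4 Concealing Loss Sequences in Non-Linear Functions

We now turn a forecaster into an IIA ranking rule. We need many outcomes at which losses can vary freely by a small amount, and six outcomes at which they can vary by a constant.

**Definition 4 (Interpolation).** A family $\mathcal F$ *$(N,\gamma,\lambda)$-interpolates* if there are distinct outcomes $z_1,\dots,z_N,e_0,\dots,e_5$ and a real function $\psi$ on them with the following property. For every $v\in[-\gamma,\gamma]^N$ and $i\in\{0,\dots,4\}$, some $F_{i,v}\in\mathcal F$ satisfies
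$$F_{i,v}(z_\iota)=\psi(z_\iota)+v_\iota\quad(\iota\in[N]),\qquad F_{i,v}(e_j)=\psi(e_j)+\lambda\mathbf 1[j=i]\quad(0\le j\le5).$$

**Theorem 2.** Let $L$ be sufficiently large, let $n=2^L$, and let $m$ be a positive integer with $nm\le T\le2nm$. Suppose that $\mathcal F$ $(N,\gamma,\lambda)$-interpolates, where
$$N\ge nL^{51}\qquad\text{and}\qquad0<10\sqrt m\,\gamma\le\lambda L^{-3}.$$
Then $\mathcal R_T(\mathcal F,3)\ge\gamma L^{-10}/20$.

Each entry of a profile will last for a block of $m$ rounds. We split the entry into two random shares. One share is written into the loss function at a fresh outcome, and the other into the probability of $e_i$. The outcomes alone then say nothing about the profile. A score that also sees the loss function can learn about that action's past, but a block is too short to reveal its present.

**The construction.** Let $K=4L^3$ and $\theta=\gamma/(K+1)$. Let $\mathcal H$ be the set of multiples of $L^{-7}$ in $[-K-1,1]$, whose elements we call colors. Since $|\mathcal H|\le5L^{10}$, we may discard points and assume that $N=n|\mathcal H|^5$. Fix a choice of the functions $F_{i,v}$. Given a profile $\mathbf g$, do the following.

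1. Draw a uniformly random bijection $\Pi:\mathcal H^5\times[n]\to[N]$. Define five colorings by $\chi_i(\Pi(c,j))=c_i$, and let $F_i=F_{i,\theta\chi_i}$.
2. Independently draw *pads* $\mu_i(j)$, for $0\le i\le4$ and $j\in[n]$, uniformly from the multiples of $L^{-7}$ in $[0,K)$. Put $v_i(j)=g_i(j)-\mu_i(j)\in\mathcal H$ and $\iota_j=\Pi(v(j),j)$.
3. In each of the $m$ rounds of block $j$, independently draw the outcome $z_{\iota_j}$ with probability $\frac12$, the outcome $e_i$ with probability $\frac1{20}+\frac{\theta\mu_i(j)}{2\lambda}$ for each $0\le i\le4$, and $e_5$ otherwise.
4. Use $e_5$ in the remaining $T-nm$ rounds.

The probabilities are valid because $\theta K\le\gamma\le\lambda/10$. Given $\Pi$ and the pads, an outcome $y$ in block $j$ satisfies
$$\mathbb E\,F_i(y)=\mathbb E\,\psi(y)+\frac\theta2v_i(j)+\frac\lambda{20}+\frac\theta2\mu_i(j)=\Big(\mathbb E\,\psi(y)+\frac\lambda{20}\Big)+\frac\theta2\,g_i(j). \tag{4}$$
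The term in parentheses does not depend on $i$.

Any forecaster now defines a ranking rule. To draw $\prec_j$, run the forecaster on this random instance, pick a uniformly random round of block $j$, and sort $F_0,\dots,F_4$ by their scores in that round. Break ties by index.

**Lemma 6.** This ranking rule is $L^{-3}$-IIA.

*Proof.* Fix $i\ne i'$ and a round in block $j$. Define the *view* to consist of $\chi_i$, $\chi_{i'}$, the indices $\iota_1,\dots,\iota_j$, and the outcomes before this round. The comparison between $F_i$ and $F_{i'}$ is a randomized function of the view, and this function does not depend on $\mathbf g$. It suffices to show that the law of the view is within total variation $L^{-3}$ of a law that depends on $\mathbf g$ only through $g_i^{<j}$ and $g_{i'}^{<j}$.

Condition on the pads. The tuple $(\chi_i,\chi_{i'},\iota_1,\dots,\iota_j)$ always has the following properties:

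- Each pair of colors occurs at exactly $n|\mathcal H|^3$ points.
- The indices $\iota_1,\dots,\iota_j$ are distinct.
- For each $s\le j$, the index $\iota_s$ has colors $(v_i(s),v_{i'}(s))$.

Permutations of $[N]$ preserve the law of the tuple, and act transitively on the tuples with these properties. So the tuple is uniform among them. The outcomes are drawn using only the indices and the pads. Thus the law of the view depends on $\mathbf g$ only through the first $j$ entries of $g_i$ and $g_{i'}$. We remove the dependence on the $j$-th entries in two steps.

First, draw the outcomes of block $j$ with the probabilities that step 3 assigns to zero pads. Each of $e_0,\dots,e_4$ now has probability $1/20$, a change of at most $\Delta=\gamma/(2\lambda)$. The outcome $e_5$ has probability $1/4$, a change of at most $5\Delta$. The KL divergence per round is at most the $\chi^2$ divergence, which is at most
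$$5\cdot20\Delta^2+4\cdot25\Delta^2=50\gamma^2/\lambda^2 .$$
By Pinsker's inequality, the law of the view changes by at most $5\sqrt m\,\gamma/\lambda\le L^{-3}/2$.

After this change, $g_i(j)$, $g_{i'}(j)$ and the pads of block $j$ enter only through $v_i(j)$ and $v_{i'}(j)$. The second step is to replace $g_i(j)$ and $g_{i'}(j)$ by $0$. This shifts two independent uniform variables along their grid by at most $1$, so the law changes by at most $2/K=L^{-3}/2$. The resulting law depends only on $g_i^{<j}$ and $g_{i'}^{<j}$. ∎

*Proof of Theorem 2.* By Lemma 6 and Theorem 1, there are $\mathbf g$, a set $A$ of size at most three, and $i,i'\in A$ with $\mathrm{gain}(\mathbf g,A,i,i')>L^{-7}$. Consider the agent $(F_a)_{a\in A}$, listed by index.

Given $\Pi$ and the pads, each outcome is independent of the action played in its round. By (4), the expected total gain from swapping $i$ to $i'$ in the first $nm$ rounds is $\frac\theta2\,nm\cdot\mathrm{gain}(\mathbf g,A,i,i')$. The remaining rounds contribute zero, since all the $F_a$ agree at $e_5$. Using $nm\ge T/2$ and $\theta\ge\gamma/(5L^3)$, the expected average gain is at least $\gamma L^{-10}/20$. Some fixed realization of the functions and outcomes attains at least this value. ∎

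### 4.1 Interpolation by Lipschitz and Convex Functions

**Proposition 1.** Let $c_0=1/576$. Let $(\mathcal F,D)$ be either $(\mathcal F^d_{\rm Lip},d)$ or $(\mathcal F^d_{\rm cvx},d/2)$. For every $0<\gamma\le c_0$, the family $\mathcal F$ $(N,\gamma,c_0)$-interpolates for some $N\ge(c_0/\gamma)^D$.

*Proof.* Use the inner product $\langle x,y\rangle=\frac1d\sum_jx_jy_j$, whose norm satisfies $|x|\le\|x\|_\infty$. A ball of radius $s$ in this norm has volume at most $(\sqrt{2\pi e}\,s)^d\le(5s)^d$. So a maximal $s$-separated set $\{z_1,\dots,z_N\}\subset[0,\frac12]^d$ has $N\ge(10s)^{-d}$.

Suppose $s\le1/12$, and let $e_j=(\frac12+\frac{j+1}{12})(1,\dots,1)$. Put $\rho(z_\iota)=s$ and $\rho(e_j)=1/12$. Any two distinct points $x,x'$ among the $z_\iota$ and $e_j$ satisfy $|x-x'|\ge\max(\rho(x),\rho(x'))$. Let $b$ be a function on these points.

For Lipschitz losses, suppose $|b|\le\rho/2$. Then $\frac12+b$ is 1-Lipschitz on the points. It has a 1-Lipschitz extension to the cube, which we clip to $[0,1]$. Taking $\psi=\frac12$ and $s=2\gamma$ proves the claim.

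For convex losses, suppose $|b|\le\rho^2/4$, and define
$$F(y)=\tfrac14+\max_x\big\{\langle x,y\rangle-\tfrac12|x|^2+b(x)\big\}=\tfrac14+\tfrac12|y|^2+\max_x\big\{b(x)-\tfrac12|x-y|^2\big\},$$
where $x$ ranges over the points. The first expression shows that $F$ is convex and 1-Lipschitz, and taking $x=z_1$ shows that $F\ge0$. The second shows that $F\le1$. It also shows that $F(x)=\frac14+\frac12|x|^2+b(x)$ at each of the points. Taking $\psi(x)=\frac14+\frac12|x|^2$ and $s=2\sqrt\gamma$ proves the claim. ∎

## 5 Optimal Swap Regret for Non-Linear Losses

**Theorem 3.** There are absolute constants $c,C,T_0>0$, and constants $C_d$ depending only on $d$, such that for all $d\ge1$, $k\ge3$ and $T\ge T_0$:
$$\frac{c\,T^{-1/(d+2)}}{\log^CT}\ \le\ \mathcal R_T(\mathcal F^d_{\rm Lip},k)\ \le\ C\,k\,T^{-1/(d+2)},$$
$$\frac{c\,T^{-2/(d+4)}}{\log^CT}\ \le\ \mathcal R_T(\mathcal F^d_{\rm cvx},k)\ \le\ C_d\,k\,T^{-2/(d+4)},$$
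$$\frac{c}{\log^{13}T}\ \le\ \mathcal R_T(\mathcal F_{\rm all},k)\ \le\ \frac{12\sqrt k}{\ln T}.$$

*Proof of the lower bounds.* Let $(\mathcal F,D)$ be as in Proposition 1, and put $\tau=T^{-1/(D+2)}$. Let $n=2^L$ be the largest power of two that is at most $\tau^{-D}=T\tau^2$. Since $D\ge1/2$, we have $n\ge T^{1/5}/2$. So $L$ is large once $T\ge T_0$, uniformly in $d$.

Let $m=\lfloor T/n\rfloor$, so that $nm\le T\le2nm$ and $m\le2\tau^{-2}$. Take $\gamma=c_0\tau L^{-102}/15$. Then
$$(c_0/\gamma)^D\ge\tau^{-D}L^{102D}\ge nL^{51}\qquad\text{and}\qquad10\sqrt m\,\gamma\le c_0L^{-3}.$$
Theorem 2 gives $\mathcal R_T(\mathcal F,3)\ge c_0\tau L^{-112}/300$, and $L\le\log_2T$.

For $\mathcal F_{\rm all}$, apply Theorem 2 with $L=\lfloor\log_2T\rfloor$, $m=1$, $\psi=\lambda=\frac12$ and $\gamma=L^{-3}/20$. ∎

### 5.1 Matching Upper Bounds

We follow the method of Lu et al., but predict the value of every function in a cover of $\mathcal F$, in place of a basis. We use the following guarantee.

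**Theorem 4 (Noarov et al., 2025).** Let $\mathcal E$ be a finite collection of events $E:[0,1]^M\to\{0,1\}$, and let $\Lambda=\ln(M|\mathcal E|T)$. There is a randomized online algorithm whose predictions $p_t\in[0,1]^M$ satisfy, for every sequence $s_1,\dots,s_T\in[0,1]^M$ and every $E\in\mathcal E$,
$$\Big\|\sum_t\mathbb E\big[E(p_t)(p_t-s_t)\big]\Big\|_\infty=O\big(\Lambda+\sqrt{\Lambda n_E}\big),\qquad\text{where }n_E=\sum_t\mathbb E[E(p_t)].$$

**Proposition 2.** Suppose that every $f\in\mathcal F$ is uniformly within $\gamma$ of one of $M$ functions $\hat f_1,\dots,\hat f_M:\mathcal Y\to[0,1]$. Then, for $T\ge2$,
$$\mathcal R_T(\mathcal F,k)\le2\gamma+O\big(k\sqrt{\ln(MT)/T}\big).$$

*Proof.* Predict $s_t=(\hat f_j(y_t))_{j\le M}$, and score $f$ by the coordinate of $p$ belonging to a fixed approximant of $f$. For every list of at most $k$ coordinates and every position $a$, include the event that $a$ is the first minimizer in the list. Then $\Lambda=O(k\ln(MT))$.

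Whenever an agent plays $a$, the predicted loss of $a$ is at most that of $\phi(a)$. So the rounds of the corresponding event $E$ contribute at most $2\gamma n_E+O(\Lambda+\sqrt{\Lambda n_E})$ to the total regret. For one agent, the numbers $n_E$ sum to $T$. By Cauchy–Schwarz, the average regret is at most $2\gamma+O(k\Lambda/T+\sqrt{k\Lambda/T})$. The term $k\Lambda/T$ can be dropped because regret is at most 1. ∎

With contexts $x_t$ and a finite policy class $\mathcal C$, one also conditions on the events $c(x_t)=b$, exactly as in Lu et al. For fixed $k$ and $\mathcal C$, the same rates therefore hold for decision swap regret.

The next bound is a variant of the harmonic forecaster of Fishelson and Mohri [2026]. The argument is theirs.

**Proposition 3.** For every $\mathcal F$ and $T\ge2$, $\mathcal R_T(\mathcal F,k)\le12\sqrt k/\ln T$.

*Proof.* Let $H=\sum_{r=1}^T1/r$, and interpret $f(y_t)$ as $0$ for $t\notin[T]$. Define
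$$V_s(f)=\sum_{r=1}^T\frac{f(y_{s-r})}{rH},\qquad U_s(f)=\sum_{r=1}^T\frac{f(y_{s+r})}{rH}.$$
In round $t$, draw $r\in[T]$ with probability $1/(rH)$ and use the score $V_{t-r}$. Let $a(s)$ be the action chosen under $V_s$. The expected total gain of a swap function $\phi$ is
$$\sum_{|s|<T}\Big(U_s(f_{a(s)})-U_s(f_{\phi(a(s))})\Big)\le2\sum_{|s|<T}\max_a|U_s(f_a)-V_s(f_a)| .$$
The sequence $U_s(f)-V_s(f)$ is a convolution of $(f(y_t))_t$. Its Fourier multiplier has modulus $\frac2H|\sum_{r\le T}\sin(r\omega)/r|\le4/H$, so the sequence has $\ell_2$ norm at most $4\sqrt T/H$. By Cauchy–Schwarz, the total gain is at most $2\sqrt{2T}\cdot4\sqrt{kT}/H\le12T\sqrt k/\ln T$. ∎

*Proof of the upper bounds in Theorem 3.* The family $\mathcal F^d_{\rm Lip}$ has uniform $\gamma$-covers with $\ln M\le(C'/\gamma)^d$, for an absolute constant $C'$ [Kolmogorov and Tikhomirov, 1959]. Apply Proposition 2 with $\gamma=C'T^{-1/(d+2)}$. The family $\mathcal F^d_{\rm cvx}$ has uniform $\gamma$-covers with $\ln M=O_d(\gamma^{-d/2})$ [Bronshtein, 1976]. Apply Proposition 2 with $\gamma=T^{-2/(d+4)}$. The last bound is Proposition 3. ∎

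### 5.2 Efficient Forecasting for Economic Loss Families

Let $\mathcal Y=[\frac12,1]^d$. We consider losses equal to one minus a utility from one of the following families, where $a\in[1,2]^d$, $\alpha$ is a probability vector, and $\beta\in[d]$:
$$\text{Leontief: }\min_j\frac{y_j}{a_j},\qquad\text{Cobb-Douglas: }\prod_jy_j^{\alpha_j},\qquad\text{CES: }\Big(\sum_j\alpha_jy_j^{1/\beta}\Big)^\beta .$$
A forecaster is *efficient* if its predictions and scores take time polynomial in $d$, $T$ and the bit length of the parameters of the function being scored.

For $S\subseteq[m]$, let $P_{S,\rho}$ be the distribution on $\{\pm1\}^m$ with density $1+\rho\prod_{j\in S}x_j$ relative to the uniform distribution.

**Assumption 1 (Sparse Parity with Noise).** For every $C$ there is an $r$ such that the following holds for all large $m$. If $S\subset[m]$ is a uniformly random set of size $r$, then no circuit of size $m^C$ distinguishes independent samples of $P_{S,1/2}$ from uniform samples with advantage $1/3$.

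Known algorithms for this problem take time $m^{\Omega(r)}$; see Valiant [2015]. The assumption is unchanged if $1/3$ is replaced by $1/m$. Indeed, a distinguisher that first permutes the coordinates at random behaves identically for all $S$, so $O(m^2)$ repetitions amplify its advantage.

**Theorem 5.** Let $\mathcal F$ be any one of the three families.

1. For $T\ge2$, $\mathcal R_T(\mathcal F,k)=O\big(k\sqrt{d\ln(dT)/T}\big)$.
2. Under Assumption 1, for every efficient forecaster and every $K\ge1$ there is a $c>0$ with the following property. For all large $d$ and all $d\le T\le d^K$, some agent $A$ with at most three actions and some sequence $y$ have $\mathrm{Reg}(A,y)\ge c/\log^7T$.

In particular, under Assumption 1 no efficient forecaster has regret $\mathrm{poly}(d)\cdot T^{-\Omega(1)}$.

*Proof.* Each utility is $d$-Lipschitz in each of its $d$ continuous parameters, and $\beta$ takes $d$ values. So there are uniform $\gamma$-covers with $\ln M=O(d\ln(2d/\gamma))$. Proposition 2 with $\gamma=1/T$ proves the first part.

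For the second part, use outcomes in $\{\frac12,1\}^d$, and identify $\frac12$ with $-1$. Let $r$ be a constant, chosen below. For every set $S$ of $r$ coordinates, the three families contain, respectively, the utilities
$$\tfrac12\min_{j\in S}y_j,\qquad\prod_{j\in S}y_j^{1/r},\qquad\Big(\frac1r\sum_{j\in S}y_j^{1/r}\Big)^r .$$
For the first, take $a_j=2$ on $S$ and $a_j=1$ elsewhere. Put $\vartheta=(1-2^{-1/r})/2$. The Fourier coefficients of these utilities at $S$ are $2^{-r-2}$, $\vartheta^r$ and $r!(\vartheta/r)^r$. Let $b_r>0$ be the coefficient for our family, and let $F_S$ be the corresponding loss.

Let $m=\lfloor d/5\rfloor$, $L=\lfloor\log_2T\rfloor$ and $n=2^L$. Form five disjoint groups of $m$ coordinates, and fix any leftover coordinates to $1$. Independently choose a uniformly random $r$-set $S_i$ in each group $i$. Given a profile $\mathbf g$, in each round $t\le n$ draw group $i$ independently from $P_{S_i,(1-g_i(t))/4}$. Given the sets, we have
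$$\mathbb E\,F_{S_i}(y_t)=\text{const}+b_r\,g_i(t)/4, \tag{5}$$
with the same constant for all $i$. In later rounds use the all-ones outcome, at which the five losses agree. Sorting the $F_{S_i}$ by their scores in round $t$, with ties broken by index, defines a ranking rule.

We claim that this rule is $L^{-3}$-IIA. Let $q_t^{ij}$ be the probability of $i\prec_tj$ when the other three groups are replaced by uniform bits in all rounds. This depends only on $g_i^{<t}$ and $g_j^{<t}$. Suppose that for some $\mathbf g,t,i,j$ it differs from $\Pr[i\prec_tj]$ by more than $L^{-3}$. Replace the three groups one at a time. Some replacement, say of group $l$, changes the probability by more than $L^{-3}/3$, which exceeds $2/m$ for large $d$.

This yields a distinguisher, with $\mathbf g,t,i,j,l$ hardwired. In round $s$, it fills group $l$ with a challenge sample with probability $(1-g_l(s))/2$, and with uniform bits otherwise. This turns $P_{S,1/2}$ into $P_{S,(1-g_l(s))/4}$ and preserves the uniform distribution. The distinguisher generates the other four groups itself, runs the forecaster, and compares the scores of $F_{S_i}$ and $F_{S_j}$. It never needs $S_l$.

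The sampling can be implemented with exponentially small error, and the coins can be fixed by averaging. For large $d$ the circuit has size at most $m^C$, where $C$ depends on the forecaster and on $K$, but not on $r$. Choosing $r$ from Assumption 1, with advantage $1/m$, gives a contradiction and proves the claim.

By Theorem 1 and (5), some agent using at most three of the $F_{S_i}$ has a swap with expected average gain at least $b_rL^{-7}/8$. Fixing a realization of the sets and outcomes completes the proof. ∎
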